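\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tp}{tp}
\DeclareMathOperator{\rk}{rk}
\newcommand{\FBS}{\ensuremath{\mathsf{FBS}}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\push}{\mathit{push}}
\newcommand{\pop}{\mathit{pop}}
\newcommand{\md}[1]{\langle #1\rangle}

\begin{document}
\title{Bounded game-theoretic semantics on\\ higher-order pushdown systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
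\maketitle

\begin{abstract}
\noindent
In the bounded game-theoretic semantics for the modal mu-calculus, the players announce ordinals below a fixed bound $\Gamma$ that limit the unfolding of fixed points. For $\Gamma=\omega$, this semantics departs from the standard one only on infinite transition systems. We prove that its model checking problem is decidable on higher-order pushdown systems (without collapse) of every order, for formulae with arbitrary nesting and alternation. The same holds for every $\Gamma<\omega^\omega$, and for the countdown mu-calculus with ordinals below $\omega^\omega$. The proof rests on a separation theorem: on trees, fixed-point formulae with arbitrarily nested quantifiers over finite iteration bounds can be effectively split into a past part and a future part. We also show that the $\Gamma$-bounded semantics agrees with the standard one on all systems of order $k$ exactly when $\Gamma$ is at least a tower of $k+1$ omegas. Consequently, on ordinary pushdown systems model checking is decidable for every $\Gamma$.
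\end{abstract}

\section{Introduction}

The modal $\mu$-calculus \cite{Kozen} is usually evaluated through parity games, whose plays may be infinite. Hella, Kuusisto and R\"onnholm \cite{HKR} replaced these by games in which every play is finite. On entering a fixed point formula, the responsible player announces an ordinal below a bound $\Gamma$, and this \emph{clock value} has to be lowered at each unfolding. When $\Gamma$ is large enough for the model, the result is the standard semantics. The choice $\Gamma=\omega$ gives the \emph{finitely bounded semantics} (\FBS), where recursion behaves like a for-loop.

\paragraph{The aims and results of this article.}
On finite models \FBS\ coincides with the standard semantics, so its interest lies in infinite ones. For these, the reduction of model checking to alternating reachability in \cite{HKR} produces an infinite game, and gives no algorithm. Two questions thus arise. Can the bounded semantics be evaluated on the finitely presented infinite systems used in verification? And how large must the clock values be on such systems?

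We study these questions for higher-order pushdown systems, without the collapse operation. They model recursive programs and generate the graphs of the pushdown (or Caucal) hierarchy \cite{Caucal,CW}. Our main result, Corollary~\ref{cor:main}, is that \emph{model checking under \FBS\ is decidable on pushdown systems of every order}. There is no restriction on the formula. The result extends to all $\Gamma<\omega^\omega$, and to the vectorial countdown $\mu$-calculus of \cite{KK} with true fixed points and ordinals below $\omega^\omega$. We prove it for a richer calculus, in which iteration bounds are number variables that may be quantified anywhere (Theorem~\ref{thm:main}).

For the second question, let $\Omega_0=\omega$ and $\Omega_{k+1}=\omega^{\Omega_k}$. Theorem~\ref{thm:tower} shows that the $\Gamma$-bounded semantics is the standard one on all systems of order $k$ if and only if $\Gamma\geq\Omega_k$. Hence $\varepsilon_0$ is the least bound that suffices for the whole hierarchy, and at order~$1$ we obtain decidability for every $\Gamma$. We do not settle decidability for $\omega^\omega\leq\Gamma<\Omega_k$ when $k\geq2$, and we claim no elementary complexity bound.

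\paragraph{Further motivation and the method.}
Consider $\nu X\mu Y((p\wedge\Box X)\vee\Box Y)$. Under \FBS, Abelard demands a number of visits to $p$, and before each visit Eloise names a new deadline. In general both players choose numbers, each choice may depend on the earlier ones, and the formula puts no limit on how many choices are made. Storing the clocks in the system would add unbounded counters to the stack. Nor can one appeal to monadic second-order logic (MSO) with the unbounding quantifier, which is undecidable already on $(\mathbb{N},<)$ \cite{BPT}.

Instead we prove a separation theorem in the sense of Gabbay \cite{Gabbay} (Theorem~\ref{thm:sep}). On a tree, every formula of the richer calculus without free number variables is equivalent to a formula about the past applied to formulae about the future. This allows us to lower the order of a system by one. The obstacle is that a bounded iteration can be summarised by finite information only at the price of distorting its bound, and distortions could accumulate under an outer fixed point. We avoid this by keeping the whole \emph{list} of summaries, so that the price is paid once. The list is then replaced by finitely many clocks.

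\paragraph{Notes on related work.}
Ko{\l}odziejski and Klin \cite{KK} introduced the countdown $\mu$-calculus, which contains the $\Gamma$-bounded semantics, and treated its model checking on finite models. For the standard semantics, decidability on pushdown systems of all orders is classical \cite{Wal,KNU,Caucal,Cachat}. Our use of the past to simulate a stack follows \cite{Vardi,Cachat}, and our types extend the summaries of Walukiewicz \cite{Wal}.

The closest earlier result is due to Barozzini, Clemente, Colcombet and Parys \cite{BCCP}. They decide whether an alternating B-automaton accepts the tree generated by a safe recursion scheme, using the conversion of two-way cost automata into one-way ones from \cite{BCKPV}. There a single number is chosen, by Eloise, before the play starts. In our calculus this is the case of one outermost existential quantifier. Pushdown games with boundedness conditions were studied in \cite{CF}. Parys \cite{Parys} handles all recursion schemes against MSO with the unbounding quantifier, provided that the quantifier is applied only to formulae whose free variables denote finite sets. Under \FBS, in contrast, a bounded iteration may depend on the infinite stages of outer iterations.

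Section~\ref{sec:types} adapts techniques from the theory of regular cost functions: comparison up to a correction function, stabilisation of idempotents and history-deterministic automata \cite{Col09}, together with factorisation forests \cite{Simon,Col07}. Several orders of magnitude were treated on finite words in \cite{Col13}. Lemma~\ref{lem:side} is a two-player variant of the passage to hierarchical counters, see \cite{CL}. We prove the versions that we need. The only substantial outside result in the decidability proof is Theorem~\ref{thm:split}, from \cite{Col07}.

\section{Preliminaries}

\subsection{Bounded semantics}

Formulae of the $\mu$-calculus are built from literals $p,\neg p$ and labels $X$ using $\vee$, $\wedge$, $\Diamond$, $\Box$, $\mu X$ and $\nu X$. The \emph{approximants} of a monotone operator $F$ on a complete lattice are $F^0_\mu=\bot$ and $F^{\gamma+1}_\mu=F(F^\gamma_\mu)$, with joins at limit ordinals. We write $F^\infty_\mu$ for the least fixed point, and define $F^\gamma_\nu$ dually.

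Let $\Gamma>0$. The \emph{$\Gamma$-bounded semantics} evaluates every $\mu X\psi$ and $\nu X\psi$ as the $\Gamma$-th approximant of the operator defined by $\psi$, where $\psi$ is evaluated in the same manner. By \cite{HKR}, this is equivalent to the definition by games. The \emph{countdown $\mu$-calculus} \cite{KK} allows each operator to bind a tuple of labels and to carry its own superscript, which is an ordinal or $\infty$.

\subsection{Higher-order pushdown systems}

A \emph{frame} is a set $W$ with finitely many total operations $w\mapsto wd$, where $d\in D$. A \emph{store} is a frame with a colouring by finitely many colours and an initial element $s_0$ from which all elements are reachable.

Given a store $\St$, the store $\St^+$ consists of the nonempty sequences over $\St$ that are reachable from $(s_0)$ by the following operations. The operations of $\St$ act on the last entry. The operation $\push$ duplicates the last entry, and $\pop$ deletes it unless it is the only one. The colour of a sequence records the colour of its last entry and whether its length is one. A store has \emph{order $0$} if it is finite, and $\St^+$ has \emph{order $k+1$} if $\St$ has order $k$. Starting from an alphabet with operations that overwrite the letter, we get the usual higher-order stacks.

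\begin{definition}
A \emph{pushdown system of order $k$} consists of a store of order $k$, finitely many control states, and rules $(q,c,d,q')$. Such a rule leads from $(q,s)$ to $(q',sd)$ if $s$ has colour $c$. Some control states are \emph{visible} and carry a set of proposition symbols. The Kripke model of the system consists of the pairs $(q,s)$ with $q$ visible. Its edges are given by the nonempty runs whose intermediate control states are all invisible.
\end{definition}

A state $(q,s)$ is presented by $q$ and a sequence of operations producing $s$. By \cite{CW}, every graph on level $k$ of the pushdown hierarchy occurs as a generated submodel of such a model.

\begin{example}
Let $w_0$ have the successors $w_1,w_2,\dots$, let $w_{i+1}$ have the single successor $w_i$, and let $p$ hold only at $w_1$. This model, taken from \cite{HKR}, is generated by a system of order $1$ which pushes invisibly and pops visibly. The sentence $\mu X(p\vee\Box X)$ is true at $w_0$ in the standard semantics and false under \FBS.
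\end{example}

\subsection{Terms with clock quantifiers}

Our constructions detach the announcement of a number from its use, so we need a more flexible syntax. A \emph{sort} is a finite lattice $L$, and a \emph{labelling} of sort $L$ on a frame $W$ is a map $W\to L$. Labellings, and words of equal length, are ordered pointwise. Elements of an unordered finite set are coded as singletons in its powerset. Any case distinction on them then extends to a monotone map.

\begin{definition}
A \emph{context} is a list $\Delta=(n_1,\dots,n_N)$ of \emph{clock variables}, each owned by Eloise or by Abelard. The \emph{terms} in context $\Delta$ are the well-sorted expressions
\[
\varphi::=X\mid f(\varphi,\dots,\varphi)\mid\md{d}\varphi\mid\mu^tX\varphi\mid\nu^tX\varphi\mid\exists n\,\varphi\mid\forall n\,\varphi .
\]
Here $f$ is a monotone map between sorts, possibly a constant. The \emph{bound} $t$ is $\infty$ or a variable of the context, owned by Eloise in $\mu^t$ and by Abelard in $\nu^t$. The body of a quantifier is a term in the context $\Delta$ followed by $n$, where $n$ belongs to Eloise for $\exists$ and to Abelard for $\forall$.
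\end{definition}

Given labellings for the free labels and a \emph{valuation} $\va=(a_1,\dots,a_N)$ by positive integers, a term denotes a labelling $\varphi_\va$. Maps act pointwise, $(\md{d}\varphi)(w)=\varphi(wd)$, and $\mu^t,\nu^t$ denote approximants. The quantifiers $\exists n$ and $\forall n$ denote the join and the meet over all positive values of $n$. A term is monotone in its labels, increasing in Eloise's variables and decreasing in Abelard's.

Reversing all orders and exchanging the players turns $\mu,\exists$ into $\nu,\forall$ and conversely; we refer to this as \emph{duality}. If $Q$ is finite and the operations of $W\times Q$ act componentwise, then a term over $W\times Q$ can be read as a term over $W$ by replacing each sort $L$ with $L^Q$. This does not change the binders. A term over a store is \emph{closed} if its context is empty and its only free label denotes the colouring.

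\begin{lemma}\label{lem:translate}
Given a pushdown system, a state, and a countdown sentence whose superscripts are $\infty$ or ordinals below $\omega^\omega$ in Cantor normal form, one can compute a closed term whose value at $s_0$ is the truth value of the sentence at that state.
\end{lemma}

\begin{proof}
A set of states is a labelling of the store by sets of control states, and tuples are handled by product sorts. We express $\Diamond$ by a $\mu^\infty$ that follows invisible steps, and $\Box$ by a $\nu^\infty$. Suppose that $F$ is given by a term. Let $I_\gamma(Z)$ be the $\gamma$-th iterate of $Y\mapsto Y\vee F(Y)$ starting from $Z$. Then $F^\gamma_\mu=I_\gamma(\bot)$ and
\[
I_{\gamma+\delta}(Z)=I_\delta(I_\gamma(Z)),\qquad I_{\gamma\cdot\omega}(Z)=\exists n\,\mu^nY\,I_\gamma(Z\vee Y).
\]
Starting from $I_0$ and $I_1$, this gives terms for all $\gamma<\omega^\omega$. The case of $\nu$ is dual. Finally we prefix the modalities that lead to the given element of the store.
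\end{proof}

\subsection{Comparing terms}

Below, $g$ ranges over increasing functions on $\mathbb{N}$ with $g(x)>x$. A sequence of numbers is \emph{$g$-sparse} if its first member is at least $g(0)$ and every other member is at least $g$ of the preceding one. Write $\va\ll_g\vb$ if $a_i<b_i$ for Eloise's variables, $a_i>b_i$ for Abelard's variables, and
\[
\min(a_1,b_1),\ \max(a_1,b_1),\ \dots,\ \min(a_N,b_N),\ \max(a_N,b_N)
\]
is $g$-sparse. Thus $\vb$ is much better for Eloise than $\va$, and later variables are much larger than earlier ones.

We say that a statement holds \emph{for $\va\ll\vb$} if there is a $g$ such that it holds whenever $\va\ll_g\vb$. The phrase \emph{for sparse $\va$} is used similarly. The function $g$ may depend on the terms and finite devices under discussion. It may never depend on frames, labellings or input words. We shall not need to compute it.

\begin{definition}
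For quantities $\varphi,\psi$ that depend on a valuation, we write $\varphi\preceq\psi$ if $\varphi_\va\leq\psi_\vb$ for $\va\ll\vb$. We write $\varphi\approx\psi$ if $\varphi\preceq\psi$ and $\psi\preceq\varphi$.
\end{definition}

After replacing $g$ by one of its iterates, we can refine $\va\ll\vb$ to a chain $\va\ll\vx^1\ll\dots\ll\vx^j\ll\vb$ of any fixed length. In particular $\preceq$ is transitive. On terms it is reflexive and compatible with all the constructors. This follows from monotonicity, and for quantifiers also from the fact that $\va\ll_g\vb$ can be extended to one more variable with any sufficiently large number as the smaller of its two values. In the empty context, $\approx$ is equality.

\section{Clock games}

\subsection{Games and terms}

\begin{definition}
A \emph{prefix} over $\Delta$ is a finite list of binders $\exists n$, $\forall n$, $\mu^t$, $\nu^t$ which obeys the scope and ownership rules for terms and ends with $\mu^\infty$ or $\nu^\infty$. Its fixed point binders are numbered $1,\dots,r$ from the left and called \emph{levels}. Eloise owns the $\mu$-levels and Abelard the $\nu$-levels. Level $r$ is \emph{neutral}. An \emph{arena} is a directed graph whose vertices are divided between the players and whose edges carry levels.

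In the \emph{clock game}, each level has a clock, initially $0$. The quantifiers are first executed from left to right, each owner choosing a positive integer. Then the owner of the current vertex repeatedly picks an outgoing edge, and loses if there is none. A move of level $\ell$ has the following effects.
\begin{itemize}
\item Clock $\ell$ increases by one, and the clocks to its right are reset to $0$.
\item If clock $\ell$ has reached its bound, it \emph{expires} and its owner loses.
\item Otherwise the quantifiers to the right of $\ell$ are executed again.
\end{itemize}
An infinite play is lost by the owner of the least level that occurs infinitely often. This level necessarily has bound $\infty$.
\end{definition}

A \emph{finite-state game} over a frame $W$ has the vertices $W\times Q$ with $Q$ finite. A state $q$ may be a test $X\geq x$, in which case the play ends at $(w,q)$ and Eloise wins iff $X(w)\geq x$. Otherwise $q$ has an owner and a finite list of moves, each consisting of a level, a new state and possibly an operation to be applied to $w$.

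The next lemma is the usual correspondence between games and fixed points, as in \cite{HKR,KK}. Its proof is in the appendix.

\begin{lemma}\label{lem:games}
\begin{enumerate}
\item Clock games are determined. If the arena has $s$ vertices and the prefix has no quantifiers, then the winner is the same for all valuations with values at least $s$ as when all bounds are $\infty$, and can be computed.
\item Eloise's winning region in a finite-state game is defined by a term.
\item Every term $\varphi$ has a finite-state \emph{evaluation game} with states $(\varphi,x)$ such that Eloise wins from $(w,(\varphi,x))$ iff $\varphi(w)\geq x$.
\end{enumerate}
The two translations are effective, are exact for each valuation, and preserve the absence of quantifiers.
\end{lemma}

\subsection{Side clocks}

We shall also meet clocks that do not fit into the hierarchy of levels. A \emph{side clock} starts at $0$ and has a variable of $\Delta$ as its bound. A neutral edge may increment or reset one side clock. If a side clock reaches its bound, it expires and the owner of that variable loses.

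\begin{lemma}\label{lem:side}
Given a finite-state game with finitely many side clocks, one can compute a term which is $\approx$-equivalent to Eloise's winning region.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:games} it suffices to remove one side clock $z$, with bound $n$, say. Order the variables by listing first $\Delta$ and then the quantified variables from left to right, and put $\infty$ last.

Replace each level $\ell$ by three consecutive levels $\ell^{\rm res},\ell^{\rm inc},\ell^{\rm idle}$. The first and the third have the bound and the owner of $\ell$. The bound of $\ell^{\rm inc}$ is the earlier of $n$ and the bound of $\ell$, and its owner is the owner of that variable. The \emph{segment} of a move of level $\ell$ runs from just after the previous move of level at most $\ell$, or from the start, up to and including the move itself. The move gets the level $\ell^{\rm res}$ if its segment resets $z$, the level $\ell^{\rm inc}$ if its segment increments $z$ but does not reset it, and the level $\ell^{\rm idle}$ otherwise. Finite memory suffices to compute this. Now delete $z$. The old and the new game have the same sequences of moves, and they execute quantifiers at the same moments. Edges that act on other side clocks remain neutral.

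Consider one sequence of moves in both games, possibly with different values of the variables. We claim that some increasing polynomial $p$ with $p(x)\geq x$ has the following property.
\begin{itemize}
\item[$(\star)$] Up to and including the first expiry in either game, a clock with bound $t\neq\infty$ in one game is at most $p(b)$, where $b$ is the largest value that $t$ or an earlier variable has in the other game.
\end{itemize}
The remaining side clocks are equal in the two games. Each new clock is at most the old clock from which it came. Clock $\ell^{\rm inc}$ is also at most the value that $z$ had when this clock last increased. This proves $(\star)$ for the new clocks. The old clock $\ell$ is less than $(b+1)^3$, as the three clocks that count its moves never exceed $b$.

It remains to bound $z$. Let $z_\ell$ be the largest number of increments in an interval of the play that contains no reset of $z$ and no move of level below $\ell$. Thus $z_{r+1}=0$ and $z\leq z_1$. Cut such an interval after each move of level $\ell$. Each piece has at most $z_{\ell+1}+1$ increments. All pieces but the first and the last are segments, and those containing an increment raise the clock $\ell^{\rm inc}$, which is not reset in between. Hence $z_\ell\leq(b+2)(z_{\ell+1}+1)$, and $(\star)$ follows.

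If the sequence is infinite and no clock expires, then the two games have the same winner. Indeed, let $\ell$ be the least old level occurring infinitely often. The least such new level comes from $\ell$ and has bound $\infty$, so it is not $\ell^{\rm inc}$.

Now let $G,G'$ be the two games in either order, let $\va\ll\vb$, and suppose that Eloise wins $G$ under $\va$. She plays $G'$ under $\vb$ by copying her strategy. Call the value of a variable \emph{low} if it is Eloise's value in $G$ or Abelard's value in $G'$, and \emph{high} otherwise. When a quantifier is executed, the low value is supplied by her strategy or by Abelard, and she is free to choose the high value. She makes it exceed $p(b)$, where $b$ is the maximum of the low value and all values of earlier variables. For the variables of $\Delta$ this inequality holds since $\va\ll\vb$. By $(\star)$, the first expiry can occur only at a low value. Her clocks in $G$ do not expire, as her strategy is winning. So either a clock of Abelard expires in $G'$, or no clock expires and the plays have the same outcome. In both cases she wins $G'$.
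\end{proof}

\section{Types of finite words}\label{sec:types}

In this section terms are also evaluated on the positions of a nonempty finite word. The modality $\ominus_x\varphi$ gives the value of $\varphi$ at the previous position, or $x$ if there is none. A \emph{past term} is a term without quantifiers whose only modalities are of this kind. Its value at a position depends only on the prefix ending there. For a past term $\alpha$ with one free label and a word $w$ over the sort of this label, $\alpha(w)$ denotes the value at the last position. Lemma~\ref{lem:games} applies to past terms when each move to the previous position comes with a prescribed winner for the case that there is no such position.

The evaluation game of a past term runs from right to left. Our aim is to evaluate it, up to $\approx$, while the word is being read from left to right.

\subsection{Composition}

Fix a finite set $Q$ and a prefix over $\Delta$ without quantifiers, with levels $1,\dots,r$. A \emph{block} $\K$ is a finite arena with disjoint sets of entries and exits, both indexed by $Q$, where the exits have no outgoing edges. The block $\K\K'$ is obtained by identifying the exits of $\K'$ with the entries of $\K$. So plays run from right to left.

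\begin{definition}
A \emph{target} is a set $R\subseteq Q\times\{1,\dots,r\}$. The game $(\K,q,R)$ is the clock game from entry $q$ with one more rule. If exit $q'$ is reached with no clock expired, and $\ell$ is the least level used, then Eloise wins iff $(q',\ell)\in R$. The \emph{type} $\tp_\va(\K)$ is the set of pairs $(q,R)$ for which she wins under $\va$.
\end{definition}

Let $M$ be the lattice of all sets of pairs $(q,R)$ that are upward closed in $R$. We regard each $\tau\in M$ as a block. From entry $q$, Eloise chooses by a neutral move some $R$ with $(q,R)\in\tau$. Then Abelard chooses $(q',\ell)\in R$ and goes to exit $q'$ by a move of level $\ell$. This block has type $\tau$ if all bounds exceed $1$.

In this way words over $M$ are blocks, and their types are monotone in their letters. On a word of $m$ letters, no clock with a bound greater than $m$ can expire. Inserting the letter $1=\{(q,R)\mid(q,r)\in R\}$ does not change the type, and we put $\tp(\varepsilon)=1$.

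\begin{lemma}\label{lem:comp}
We have $\tp(\K_1\cdots\K_m)\approx\tp\bigl(\tp(\K_1)\cdots\tp(\K_m)\bigr)$, with a function $g$ that is independent of $m$ and of the blocks.
\end{lemma}

\begin{proof}
Call the game on $\K_1\cdots\K_m$ \emph{real}, and the game on the word of $m$ types \emph{outer}. Let $\va\ll\vb$. Suppose that Eloise wins the outer game, with $\va$ used for both that game and its letters. She plays the real game under $\vb$ as follows. At entry $q$ of $\K_j$, her outer strategy supplies a target $R$. She follows a winning strategy for the \emph{inner} game $(\K_j,q,R)$ under $\va$, with fresh clocks. If exit $q'$ is reached with least level $\ell$, then $(q',\ell)\in R$, and she takes this pair as Abelard's outer move.

Fix a level with bound $n_i$. Its real clock is at least its inner clock, and at the boundaries of blocks it is at least its outer clock. So if $n_i$ is Abelard's and one of the latter clocks reaches $a_i$, then the real clock has already reached $b_i$. If $n_i$ is Eloise's, the inner and outer clocks stay below $a_i$. The moves counted by the real clock lie in the current block, in the block where it was last reset, and in blocks counted by the outer clock. Hence it is at most $(a_i+2)a_i<b_i$. A play without expiry either remains in some block, and is won by the inner strategy, or leaves $\K_1$, and is won by the outer strategy.

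For the other inequality, suppose that Abelard wins the outer game with $\vb$ used throughout. We show that he wins the real game under $\va$. At entry $q$ of $\K_j$, let $R'$ be the set of answers that his outer strategy gives to the moves available to Eloise. The complement $R$ of $R'$ is not such a move, since his answer to it would lie in both sets. Thus he wins $(\K_j,q,R)$ under $\vb$, and he follows a strategy for this game. If an exit is reached, the resulting pair lies in $R'$. He then extends the outer play by a move of Eloise that he answers with this pair. The estimates above apply with the players exchanged.
\end{proof}

When all bounds are $\infty$, the lemma is an equality. Write $\pi(w)$ for the type of a word in this case. Then $\tau\cdot\tau'=\pi(\tau\tau')$ makes $M$ a computable monoid with a monotone product, and $\pi(w)$ is the product of the letters of $w$. The case $m=2$ of the lemma gives
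\begin{equation}\label{eq:binary}
\tp(ww')\approx\tp(w)\cdot\tp(w').
\end{equation}

\begin{lemma}\label{lem:past}
The map $\tp\colon M^+\to M$ is defined by a past term. Conversely, given a past term $\alpha$, one can compute a monoid of types $M$ and monotone maps $\lambda$ and $o$ such that $\alpha(w)\approx o(\tp(\lambda(w)))$, where $\lambda$ is applied to each letter.
\end{lemma}

\begin{proof}
The game on a word over $M$ is a finite-state game. Its state stores the target and the least level so far, and Abelard may test whether the set proposed by Eloise is permitted by the current letter. So the first claim follows from Lemma~\ref{lem:games}.

Conversely, the evaluation game of $\alpha$ on $w$ is a concatenation of blocks, one for each position, each depending only on the letter there. An element of $Q$ consists of a state and the prescribed winner for the case that there is no previous position. Let $R_0$ be the target consisting of the pairs where this winner is Eloise. Let $\lambda$ map a letter to the type of its block with all bounds $\infty$. By Lemma~\ref{lem:games}, this is also its type under all sufficiently large valuations. The map $\lambda$ is monotone because only the tests depend on the letter. Let $o(\tau)$ be the join of those $x$ for which $(q_x,R_0)\in\tau$, where $q_x$ is an entry for the state $(\alpha,x)$. Now apply Lemma~\ref{lem:comp}.
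\end{proof}

\subsection{Powers of idempotents}

The type of a long word may differ from its product. For example, if each letter forces one move on a bounded level of Eloise and all other moves are neutral, then she loses on every sufficiently long word. We now compute this effect for powers of an idempotent. Let $\tp^i$ be the type obtained when $n_{i+1},\dots,n_N$ are replaced by $\infty$. Thus $\tp^0=\pi$ and $\tp^N=\tp$, and Lemma~\ref{lem:comp} holds for each $\tp^i$. Below, $e^m$ is a word of $m\geq1$ letters.

\begin{lemma}\label{lem:stab}
For each idempotent $e\in M$, one can effectively determine one of the following cases.
\begin{enumerate}
\item $e$ is \emph{stable}: $\tp_\va(e^m)=e$ for sparse $\va$ and all $m$.
\item $e$ is \emph{unstable}: there are an index $i=\iota(e)$, an element $e^\sharp\neq e$ and a function $m_0$ such that, for sparse $\va$,
\[
\tp^{i-1}_\va(e^m)=e\ \text{ for all }m,\qquad \tp^i_\va(e^m)=e^\sharp\ \text{ for }m\geq m_0(a_i).
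\]
\end{enumerate}
In the second case $\iota(e)$ and $e^\sharp$ are computable, and $e^\sharp=e\cdot e^\sharp=e^\sharp\cdot e=e^\sharp\cdot e^\sharp$. Moreover, $e^\sharp\leq e$ if Eloise owns $n_i$, and $e^\sharp\geq e$ otherwise.
\end{lemma}

\begin{proof}
Assume that $\tp^{i-1}_\va(e^m)=e$ for sparse $\va$ and all $m$, as is true for $i=1$. Suppose that Eloise owns $n_i$. Otherwise the players are exchanged in what follows.

Fix $q$ and $R$, and let $R_\ell=\{(q',\ell')\mid(q',\min(\ell,\ell'))\in R\}$. Call $(q',\ell)$ \emph{safe} if Eloise wins the one-letter game $(e,q',R_\ell)$. In the \emph{auxiliary game}, the letter $e$ is repeated forever, starting from $q$. Eloise loses if a repetition starts from $q'$ with $(q',\ell)$ unsafe, where $\ell$ is the least level so far (initially $r$). The levels with bounds among $n_1,\dots,n_i$ are unchanged. All other levels get bound $\infty$ and are given to Abelard, so Eloise wins every infinite play. The arena is finite, with $s$ vertices, say. By Lemma~\ref{lem:games}, the winner is computable and is the same for all valuations with values at least $s$.

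If Eloise wins the auxiliary game, then she wins $(e^m,q,R)$ in the sense of $\tp^i_\va$ for every $m$. For $m-1$ letters she follows a winning strategy for the valuation in which her values are lowered by one. She then uses safety in the last letter, where no bounded clock increases more than once.

If Abelard wins the auxiliary game, he takes a winning strategy for the valuation in which his values are replaced by $s$. All its plays are finite, so by K\H{o}nig's lemma their length is bounded. Since $a_1<\dots<a_i$, the bound can be taken to depend only on $a_i$. Let $m$ exceed it. On $e^m$, he either wins outright or reaches an unsafe pair $(q',\ell)$ with at least one letter left and with his bounded clocks below $s$. By the assumption, he can win the rest of the word with target $R_\ell$ in the sense of $\tp^{i-1}$, even when his values are lowered by $s$. This strategy also wins the actual play. There his clocks are larger by less than $s$, those of Eloise are no smaller, and the bound $n_i$ restricts only her.

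So for large $m$, the type $\tp^i_\va(e^m)$ is the element $e'$ that records the winners of the auxiliary games. For every $m$ we have $e'\leq\tp^i_\va(e^m)\leq\tp^{i-1}_\va(e^m)=e$. If $e'=e$, we proceed to $i+1$, and $e$ is stable if no variable is left. Otherwise we put $\iota(e)=i$ and $e^\sharp=e'$. The equations follow by applying \eqref{eq:binary} for $\tp^i$ to $e\,e^m$, $e^me$ and $e^me^m$, with $m$ large for both valuations.
\end{proof}

Let $\rk(\tau)=|M\cdot\tau|$. The rank of a product is at most the rank of each factor. Furthermore,
\begin{equation}\label{eq:rank}
\rk(e^\sharp)<\rk(e)\quad\text{for unstable }e.
\end{equation}
Indeed, $M\cdot e^\sharp\subseteq M\cdot e$. Equality would give $e=\tau\cdot e^\sharp$ for some $\tau$, and then $e^\sharp=e\cdot e^\sharp=\tau\cdot e^\sharp=e$.

\subsection{Monitors}

The \emph{cuts} of a word are its two ends and the gaps between its letters. Suppose that each cut has a \emph{height}. Two cuts are in the same \emph{class} if they have the same height and no cut between them is higher. The factors between consecutive cuts of a class are the \emph{links} of that class. We use Colcombet's theorem on deterministic forward Ramseyan splits.

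\begin{theorem}[\cite{Col07}]\label{thm:split}
For every finite monoid $M$, one can construct a deterministic finite automaton over the alphabet $M$, with a height assigned to each state, that has the following property. Give each cut of a word the height of the state reached there. Then any two links $v,v'$ of the same class, possibly equal, satisfy $\pi(v)\cdot\pi(v')=\pi(v)$.
\end{theorem}

In particular the product of a link is idempotent. Let $\#_e(w)$ be the largest number of links with product $e$ in a single class of $w$.

\begin{lemma}\label{lem:tame}
The following holds for $\va\ll\vb$ and all words $w$ such that $\#_e(w)\leq b_{\iota(e)}$ for every unstable $e$.
\begin{enumerate}
\item Every factor $v$ of $w$ satisfies $\tp_\va(v)\leq\pi(v)$.
\item Let $e$ be unstable, and let Eloise own $n_{\iota(e)}$. If $w$ ends with the $b_{\iota(e)}$-th link with product $e$ in some class, then $\tp_\va(w)\leq\pi(w)\cdot e^\sharp$.
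\end{enumerate}
\end{lemma}

\begin{proof}
(1) We first decompose $v$ into letters by a tree whose depth depends only on $M$. Each inner node will have either two children, or at most $\#_e(w)$ children that all have the same idempotent product $e$. The highest cuts strictly inside $v$ divide it into a first piece, a sequence of links of one class, and a last piece. The two pieces and the links have only lower cuts inside, so they are handled by induction. For a sequence of consecutive links we use induction on the number of different products. Let $e$ be the product of the first link, and cut before each link with product $e$. Every resulting part has product $e$. It consists of one link followed by a possibly empty sequence of links in which $e$ does not occur. This gives the tree.

Next let $\vx\ll\vb$ and $1\leq m\leq\#_e(w)$. We claim that $\tp_\vx(e^m)\leq e$. This is clear if $e$ is stable. Otherwise let $i=\iota(e)$. Since $m\leq b_i<x_j$ for $j>i$, we have $\tp_\vx(e^m)=\tp^i_\vx(e^m)$. If Eloise owns $n_i$, this is at most $\tp^{i-1}_\vx(e^m)=e$. If Abelard owns $n_i$, then $m\leq b_i<x_i$, so it equals $\tp^{i-1}_\vx(e^m)$.

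Now refine $\va\ll\vb$ to a chain with one valuation for each depth of the tree. Applying Lemma~\ref{lem:comp} from the leaves upwards, we see that the type of each node, under the valuation for its depth, is at most its product.

(2) Let $i=\iota(e)$ and $m=b_i$. Cutting before the $m$ links gives $w=v_0v_1\cdots v_m$ with $\pi(v_j)=e$ for $j\geq1$. Take $\va\ll\vx\ll\vy\ll\vb$. By Lemma~\ref{lem:comp}, part~(1) and \eqref{eq:binary},
\[
\tp_\va(w)\leq\tp_\vx(\pi(v_0)\,e^m)\leq\pi(v_0)\cdot\tp_\vy(e^m).
\]
Since $m_0(y_i)\leq m<y_j$ for $j>i$, the last factor is $e^\sharp$. Finally, $\pi(v_0)\cdot e^\sharp=\pi(v_0)\cdot e\cdot e^\sharp=\pi(w)\cdot e^\sharp$.
\end{proof}

A \emph{monitor} is a finite-state device with side clocks that reads a word over $M$ from left to right. After each letter the players make a bounded number of neutral moves, which determine the next state and act on the side clocks. Each state has a \emph{value} in $M$. Strategies depend only on what has happened so far.

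\begin{lemma}\label{lem:monitor}
One can construct a monitor such that the following holds for $\va\ll\vb$.
\begin{enumerate}
\item Under $\vb$, Eloise has a strategy with which her clocks never expire, and the value after any input $h$ is at least $\tp_\va(h)$ unless a clock of Abelard has expired.
\item Under $\va$, Abelard has a strategy with which his clocks never expire, and the value after any input $h$ is at most $\tp_\vb(h)$ unless a clock of Eloise has expired.
\end{enumerate}
\end{lemma}

\begin{proof}
The monitor is a chain of $|M|$ \emph{units}, the first of which reads the input. A unit appends the letters that it receives to its \emph{current word} $w$, initially empty. It stores only $\pi(w)$, the state of the automaton of Theorem~\ref{thm:split} on $w$, and the product of the unfinished link at each height where there is one. For every height and every unstable $e$ it has a side clock with bound $n_{\iota(e)}$. This clock counts the links with product $e$ in the current class of that height, and is reset at higher cuts.

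When a link with an unstable product $e$ is completed, the owner of $n_{\iota(e)}$ either increments the corresponding clock or \emph{closes} $w$. In the latter case the unit sends the letter $\pi(w)\cdot e^\sharp$ to the next unit, resets its clocks and restarts with the empty word. By \eqref{eq:rank}, the letters received by the $j$-th unit have rank at most $|M|-j+1$. All ranks are positive, so the last unit never meets an unstable link. The value of the monitor is the product of the elements $\pi(w)$ of all units, from the last unit to the first.

Eloise's strategy is to close exactly when an increment would make her clock expire. As long as no clock has expired, all current and closed words satisfy the hypothesis of Lemma~\ref{lem:tame}. So for $\vx\ll\vb$, a current word satisfies $\tp_\vx(w)\leq\pi(w)$. A closed word satisfies $\tp_\vx(w)\leq\pi(w)\cdot e^\sharp$. This is part~(2) of that lemma if Eloise closed it. If Abelard did, it follows from part~(1) and $\pi(w)=\pi(w)\cdot e\leq\pi(w)\cdot e^\sharp$.

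Suppose that a unit has received $h$, has sent $h'$ and has the current word $w$. Then $h$ is the concatenation of its closed words and $w$. Lemma~\ref{lem:comp} and \eqref{eq:binary} give
\[
\tp_\vx(h)\leq\tp_\vy(h')\cdot\pi(w)\qquad\text{for }\vx\ll\vy\ll\vb.
\]
Using this once for each unit proves (1).

This argument and the proof of Lemma~\ref{lem:tame} use only properties of types that are invariant under reversing the order, exchanging the players and exchanging $\va$ with $\vb$. So (2) follows in the same way.
\end{proof}

Monitors allow a term to consult a history of its own making. For a frame $W$ and a finite alphabet $\Sigma$, let $W\times\Sigma^+$ be the frame where the operations of $W$ act on the first component, and each $\sigma\in\Sigma$ is an operation that appends $\sigma$ to the second.

\begin{proposition}\label{prop:history}
Let $\Theta$ be a term over $W\times\Sigma^+$ and $\beta$ a past term for words over $\Sigma$, both in context $\Delta$. Interpret one label $H$ by $H(w,h)=\beta(h)$, and the other free labels of $\Theta$ by labellings of $W$. For each $\sigma\in\Sigma$, one can compute a term over $W$ which is $\approx$-equivalent to $w\mapsto\Theta(w,\sigma)$.
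\end{proposition}

\begin{proof}
By Lemma~\ref{lem:past} we may assume that $\beta(h)=o(\tp(\lambda(h)))$. In the evaluation game of $\Theta$, replace the component $h$ by a state of the monitor. Initially the monitor is run on $\lambda(\sigma)$, and whenever a letter is appended, it is run on the image of that letter. Tests of $H$ use the image under $o$ of the value of the monitor. The inserted moves are neutral and bounded in number. So they affect neither the quantifiers, nor the bounded clocks of the prefix, nor the winner of an infinite play. We obtain a finite-state game $G$ over $W$ with side clocks.

Let $\va\ll\vb$. If Eloise wins the evaluation game under $\va$, then she wins $G$ under $\vb$ by combining her strategy with Lemma~\ref{lem:monitor}(1), since all bounds and tests have become more favourable to her. Likewise, if Abelard wins the evaluation game under $\vb$, then he wins $G$ under $\va$. By determinacy of the evaluation game, Eloise's winning regions are $\approx$-equivalent at the initial positions. Apply Lemma~\ref{lem:side}, and take the join of those $x$ for which the resulting term accepts the initial state for $(\Theta,x)$.
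\end{proof}

\section{Separating the past from the future}\label{sec:sep}

Let $T=D^*$ be the full tree over a finite set $D$. A \emph{tree term} may use both the modalities $\md{d}$ and the modalities $\ominus_x$, which refer to the parent. It is a \emph{forward term} if it does not use $\ominus$. A \emph{separated term} has the form $\alpha(\theta)$, with $\alpha$ a past term and $\theta$ a forward term. Several forward terms can be combined into one using a product sort.

\begin{theorem}\label{thm:sep}
Given a tree term $\varphi$, one can compute a separated term $\psi$, in the same context and with no new free labels, such that $\varphi\approx\psi$. In particular, if the context is empty, then $\varphi$ and $\psi$ have the same value at every node under all labellings.
\end{theorem}

Let $T_v$ be the subtree rooted at $v$. For a labelling $Y$ and $u\in T_v$, let $Y[v,u]$ be the word of labels on the path from $v$ to $u$, and let $Y[v,u)$ be this word without its last letter. The following proposition is the main step of the proof.

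\begin{proposition}\label{prop:fix}
Let $M$ be a monoid of types, and let $\theta(U)$ be a forward term of sort $M$ with a label $U$ of sort $M$ and possibly other free labels. Then
\[
\mu^tY\,\theta\bigl(u\mapsto\tp(Y[\varepsilon,u])\bigr)
\]
is effectively $\approx$-equivalent to a separated term.
\end{proposition}

\begin{proof}
\emph{Local iterations.} For a node $v$ and a word $c\in M^*$, consider the operator
\[
F^{v,c}(Y)=\theta\bigl(u\mapsto\tp(c\,Y[v,u])\bigr)
\]
on labellings of $T_v$. Denote its $\mu$-approximants by $Y^{v,c}_j$. They describe the iteration in $T_v$ when the path above $v$ is frozen to $c$, and the given term denotes $Y^{\varepsilon,\varepsilon}_t$. Since $\theta$ is a forward term, $F^{v,c}(Y)$ agrees on $T_u$ with $F^{u,cw}(Y)$, where $w=Y[v,u)$. Induction on $j$ therefore gives the following inequalities on $T_u$:
\begin{align}
Y^{v,c}_j&\leq Y^{u,cw}_j&&\text{if }w=Y^{v,c}_i[v,u)\text{ and }j\leq i+1,\label{eq:down}\\
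Y^{u,cw}_j&\leq Y^{v,c}_{i+j}&&\text{if }w\leq Y^{v,c}_i[v,u).\label{eq:up}
\end{align}

\emph{A forward iteration.} A \emph{table} is a map $p\colon M\to M$. It is meant to say which label a node can obtain, given the type of the path above it. Tables form a sort under the pointwise order, and $p\{\tau\}=\bigvee_{\tau'\leq\tau}p(\tau')$ is monotone in both arguments. Define the past term
\[
B(P)=\mu^tY\;P\{\ominus_1\tp(Y)\}.
\]
For a labelling $P$ of $T_v$ by tables, let $B^v(P)$ be its value when $v$ is regarded as the root. The approximants satisfy $B^v_{i+1}(P)(u)=P(u)\{\tp(B^v_i(P)[v,u))\}$.

Define an operator $\Phi$ on maps $S\colon T\times M^*\to M$ by
\[
\Phi(S)(v,\hat c)=\theta\bigl(u\mapsto\tp(\hat c)\cdot\tp(B^v(P)[v,u])\bigr)(v),\quad\text{where }P(u)(\tau)=S(u,\hat c\,\tau).
\]
Here $\hat c\,\tau$ is the word $\hat c$ with one more letter; the types are not multiplied together. Let $S_j$ be the $\mu$-approximants of $\Phi$, and put $P^{\hat c}_j(u)(\tau)=S_j(u,\hat c\,\tau)$.

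\medskip\noindent
\textbf{Claim 1.} \emph{Let $\va\ll\vb$. Compute $Y$ under $\va$, and $S,P,B$ under $\vb$. Let $c=w_1\cdots w_m$ with $m\geq0$, and let $\hat c$ be the word $\tp_\vb(w_1)\cdots\tp_\vb(w_m)$. For every ordinal $j$ not exceeding the value of $t$ under $\vb$,}
\[
Y^{v,c}_j(v)\leq S_j(v,\hat c)\qquad\text{\emph{and}}\qquad Y^{v,c}_j\leq B^v(P^{\hat c}_j).
\]

We use induction on $j$, for all $v$ and all $w_1,\dots,w_m$ at once. Assume the first inequality for $j$. We show that $Y^{v,c}_i\leq B^v_i(P^{\hat c}_j)$ for $i\leq j$, which gives the second. Only successor steps need an argument. Let $i<j$ and $w=Y^{v,c}_i[v,u)$. By \eqref{eq:down} and the first inequality for $w_1,\dots,w_m,w$,
\[
Y^{v,c}_{i+1}(u)\leq Y^{u,cw}_j(u)\leq P^{\hat c}_j(u)(\tp_\vb(w))\leq B^v_{i+1}(P^{\hat c}_j)(u).
\]
The last step uses $w\leq B^v_i(P^{\hat c}_j)[v,u)$.

By Lemma~\ref{lem:comp} and \eqref{eq:binary}, we have $\tp_\va(cy)\leq\tp_\vb(\hat c)\cdot\tp_\vb(y)$ for all words $y$, with $g$ independent of $m$. Applying $\theta$, we see that the second inequality for $j$ implies the first for $j+1$. At zero and at limits the first inequality is immediate. This proves the claim.

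\medskip\noindent
\textbf{Claim 2.} \emph{Let $\va\ll\vb$. Compute $S,P,B$ under $\va$, and $Y$ under $\vb$. Let $n$ be the value of $t$ under $\va$, or $n=\omega$ if $t=\infty$. Define ordinals by $\delta_0=0$ and $\delta_{j+1}=\delta_j\cdot n+1$, with suprema at limits. If $c=w_1\cdots w_m$ and $\hat c=\tau_1\cdots\tau_m$ with $\tau_l\leq\tp_\va(w_l)$ for all $l$, then for every $j$,}
\[
S_j(v,\hat c)\leq Y^{v,c}_{\delta_j}(v)\qquad\text{\emph{and}}\qquad B^v(P^{\hat c}_j)\leq Y^{v,c}_{\delta_j\cdot n}.
\]

The induction has the same form. Assume the first inequality for $j$. We show that $B^v_i(P^{\hat c}_j)\leq Y^{v,c}_{\delta_j\cdot i}$ for finite $i$. For the step, let $w=B^v_i(P^{\hat c}_j)[v,u)$ and $\tau\leq\tp_\va(w)$. By the first inequality and \eqref{eq:up},
\[
P^{\hat c}_j(u)(\tau)=S_j(u,\hat c\,\tau)\leq Y^{u,cw}_{\delta_j}(u)\leq Y^{v,c}_{\delta_j\cdot(i+1)}(u).
\]
Taking the join over $\tau$ completes the step. The second inequality follows. When $t=\infty$, we use here that the iteration of $B$ converges at stage $\omega$, since each node has finitely many ancestors. Finally, $\tp_\va(\hat c)\cdot\tp_\va(y)\leq\tp_\vb(cy)$ by Lemma~\ref{lem:comp} and \eqref{eq:binary}. So the second inequality for $j$ implies the first for $j+1$. This proves the claim.

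\medskip
Take $v=\varepsilon$ and $m=0$ in the two claims. If $t\neq\infty$, then $\delta_n\cdot n$ is a finite number depending only on $n$, and so it is below the value of $t$ under $\vb$. In all cases we obtain
\[
Y^{\varepsilon,\varepsilon}_t\approx B(P^\varepsilon_t),\qquad\text{where }P^\varepsilon_t(u)(\tau)=S_t(u,\tau).
\]
As $B$ is a past term, it remains to prove the following.

\medskip\noindent
\textbf{Claim 3.} \emph{For each $\tau\in M$, the labelling $u\mapsto S_t(u,\tau)$ is effectively $\approx$-equivalent to a forward term.}

\medskip
Let $\Sigma$ be the disjoint union of $M$ and the set of tables. For $h\in\Sigma^+$, let $\hat c(h)$ be its subsequence of letters from $M$. Let $z(h)$ be the word of values of $B$ on the longest suffix of $h$ that consists of tables. Then
\[
\beta(h)=\tp(\hat c(h))\cdot\tp(z(h))
\]
is defined by a past term. For the first factor, read each table as the letter $1$. For the second, evaluate $\tp(B(\cdot))$ with every $\ominus_x$ returning $x$ when the previous letter is in $M$, and return $1$ if the last letter is in $M$.

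On the frame $T\times\Sigma^+$, with a label $S$ of sort $M$, define
\[
\mathsf{D}\psi=\bigvee\bigl\{\md{p}\psi\bigm| p\text{ is a table with }p(\tau)\leq\md{\tau}S\text{ for all }\tau\in M\bigr\}.
\]
This is a monotone function of the terms $\md{p}\psi$ and $\md{\tau}S$. In game terms, Eloise declares a table, and Abelard may either challenge an entry or let the play continue. Obtain $\theta'$ from $\theta$ by replacing $U$ with $H$ and each $\md{d}$ with $\md{d}\mathsf{D}$. Put $\Theta=\mu^tS\;\mathsf{D}\theta'$, and interpret $H$ by $\beta$.

We show that the $j$-th approximant of $\Theta$ has the value $S_j(v,\hat c(h))$ at every $(v,h)$ such that $h$ ends in a letter from $M$. Assume this for $j$, and let $S$ denote that approximant. Fix such a pair $(v,h)$ and let $P=P^{\hat c(h)}_j$. While only tables are appended to $h$, the tables that $\mathsf{D}$ admits at a node $u$ are exactly those below $P(u)$. Hence $\theta'$ is evaluated only at points $(u,hy)$ with $y\leq P[v,u]$.

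Say that a labelling $\psi'$ of these points \emph{represents} a labelling $\psi$ of $T_v$ if $\psi'(u,hy)\leq\psi(u)$ for all of them, with equality when $y=P[v,u]$. By monotonicity of $B$ and $\tp$, the label $H$ represents the argument of $\theta$ in the definition of $\Phi(S_j)(v,\hat c(h))$. The other free labels represent themselves. If $\psi'$ represents $\psi$, then $\md{d}\mathsf{D}\psi'$ represents $\md{d}\psi$. Representation is also preserved by monotone maps and by arbitrary joins and meets, and therefore by approximants and quantifiers. So $\theta'$ represents $\theta$, and $(\mathsf{D}\theta')(v,h)=S_{j+1}(v,\hat c(h))$. Zero and limit stages are immediate.

Thus $S_t(u,\tau)=\Theta(u,\tau)$, and Proposition~\ref{prop:history} gives the required forward term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
We use induction on the term, for all contexts at once. Labels are separated, and separated terms are closed under monotone maps and under $\ominus_x$.

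For $\exists n\,\varphi$, let $\varphi\approx\alpha(\theta)$, and let $\alpha^\infty$ be $\alpha$ with the bound $n$ replaced by $\infty$. Fix a node $v$, the labellings and the values of the other variables. For all sufficiently large $n$, the term $\theta$ agrees with $\exists n\,\theta$ on the finite path to $v$, and $\alpha$ agrees with $\alpha^\infty$ on words of that length. Since $\alpha(\theta)$ increases with $n$, we get $\exists n\,\alpha(\theta)=\alpha^\infty(\exists n\,\theta)$.

In the remaining cases, Lemma~\ref{lem:past} allows us to assume that $\varphi\approx A(\theta)$, where $A(Y)(v)=o(\tp(Y[\varepsilon,v]))$ and the map $\lambda$ has been absorbed into $\theta$. By \eqref{eq:binary},
\[
(\md{d}\varphi)(v)\approx o\bigl(\tp(\theta[\varepsilon,v])\cdot(\md{d}\theta)(v)\bigr),
\]
and the right-hand side is separated.

For $\mu^tX\varphi$, let $X_j$ and $Y_j$ be the approximants of $X\mapsto A(\theta(X))$ and $Y\mapsto\theta(A(Y))$, respectively. By induction,
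\begin{equation}\label{eq:roll}
X_j\leq A(Y_j)\leq X_{1+j}.
\end{equation}
At limits we use that $A(Y)(v)$ depends on only finitely many values of $Y$. Hence $\mu^tX\varphi\approx A(Y_t)$. Proposition~\ref{prop:fix}, applied to the forward term $\theta(o(U))$, separates $Y_t$, and thus also $A(Y_t)$.

The cases of $\forall n$ and $\nu^t$ follow by duality, which preserves past terms, forward terms and $\approx$.
\end{proof}

\section{Model checking on the pushdown hierarchy}

\begin{proposition}\label{prop:reduce}
Given a closed term $\varphi$ over $\St^+$, one can compute a closed term over $\St$ that has the same value at the initial element.
\end{proposition}

\begin{proof}
Let $D$ be the set of operations of $\St$, and let $T=(D\cup\{\push\})^*$. Let $\rho(v)\in\St^+$ be the result of applying $v$ to the initial element. The map $\rho$ commutes with all operations other than $\pop$. If $v=v'\,\push\,v''$ with $v''\in D^*$, then $\rho(v)\,\pop=\rho(v')$. If $\push$ does not occur in $v$, then $\rho(v)\,\pop=\rho(v)$. In particular $\rho$ is onto.

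Label each node $v$ by the colour of the last entry of $\rho(v)$, and by a bit $J$ that tells whether $v$ ends in $\push$. A past term over these labels determines whether $\push$ occurs in $v$, and hence the colour of $\rho(v)$. Substitute this for the colouring in $\varphi$. Replace each subterm $\md{\pop}\psi$ by a term whose value is
\[
\mu^\infty Y\,(\text{if }J\text{ then }\ominus_\bot\psi\text{ else }\ominus_\bot Y)
\]
at nodes containing $\push$, and $\psi$ at the other nodes. By induction, the resulting tree term $\tilde\varphi$ denotes $\varphi\circ\rho$.

The context is empty, so Theorem~\ref{thm:sep} gives an equality $\tilde\varphi=\alpha(\theta)$. At the root, $\alpha$ is evaluated on a word of one letter, so the value there is a computable monotone function of $\theta(\varepsilon)$. The last entry of $\rho(v)$ is obtained by applying $v$ to $s_0$ with $\push$ acting as the identity. Therefore the forward term $\theta$ can equally be evaluated in the frame $\St\times\{0,1\}$, whose second component is $J$. It can then be read as a closed term over $\St$.
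\end{proof}

\begin{theorem}\label{thm:main}
Given $k$, a store of order $k$ and a closed term, the value of the term at the initial element is computable.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:reduce} $k$ times. On a finite store, all iterations converge within a number of steps that depends only on the store and the sorts. So we may delete the quantifiers, replace all bounds by $\infty$, and evaluate directly.
\end{proof}

Together with Lemma~\ref{lem:translate}, this gives our main result.

\begin{corollary}\label{cor:main}
It is decidable whether a given sentence of the $\mu$-calculus holds under \FBS\ at a given state of a given pushdown system of any order. The same is true for the $\Gamma$-bounded semantics with $\Gamma<\omega^\omega$, and for the countdown $\mu$-calculus whose superscripts are $\infty$ or ordinals below $\omega^\omega$. The ordinals may be part of the input, in Cantor normal form.
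\end{corollary}

\section{Sufficient clock value bounds}

On a countable model, the general bound of \cite{HKR} for recovering the standard semantics is $\omega_1$. The proof of the separation theorem gives the exact bound for each order. Call a term \emph{plain} if it has no clock variables. For a plain term $\varphi$ and an ordinal $\gamma$, let $\varphi^{[\gamma]}$ be the labelling obtained when every $\mu$ is evaluated by its $\gamma$-th approximant and every $\nu$ exactly. It increases with $\gamma$ and is at most $\varphi$. Write $\gamma^*=\omega^{\gamma+1}$.

\begin{lemma}\label{lem:plain}
Every plain tree term $\varphi$ is equal to a plain separated term $\alpha(\theta)$ such that $\alpha(\theta^{[\gamma]})\leq\varphi^{[\gamma^*]}$ for all $\gamma$ and all labellings.
\end{lemma}

\begin{proof}
We follow the induction of Theorem~\ref{thm:sep} in the empty context, where $\approx$ is equality and $\tp=\pi$. By Lemma~\ref{lem:past}, the map $\beta$ of Claim~3 is now computed by a finite automaton. So in place of Proposition~\ref{prop:history} we take the product with this automaton, which leaves the binders of $\Theta$ unchanged.

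The cases of labels, monotone maps and modalities add no binder to the forward part. They rest on identities that hold for arbitrary labellings in place of $\theta$, so they preserve the required inequality.

For a fixed point, the new past part depends only on the old past part. The new forward part adds the binder of $S$ around copies of the binders of $\theta$. Claims~1--3 remain valid with $\theta^{[\gamma]}$, or its dual, in place of $\theta$. Indeed, the first two use only that this operator is monotone and depends only on the subtree, and representation in the third is preserved by all approximants.

For $\nu X\varphi$, the construction with $\theta^{[\gamma]}$ therefore yields exactly $\nu X\,\alpha(\theta^{[\gamma]})$, which is at most $(\nu X\varphi)^{[\gamma^*]}$ by induction. For $\mu X\varphi$, the iteration of $S$ is also stopped at $\gamma$, so the construction yields $A(B(P^\varepsilon_\gamma))$. In Claim~2 we have $n=\omega$, whence $\delta_\gamma\leq\omega^\gamma+1$ and $\delta_\gamma\cdot\omega\leq\gamma^*$. By that claim and \eqref{eq:roll},
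\[
A(B(P^\varepsilon_\gamma))\leq A(Y_{\gamma^*})\leq X_{\gamma^*}.
\]
Here $X_j$ are the approximants of $\alpha(\theta^{[\gamma]})$. By induction, $X_{\gamma^*}\leq(\mu X\varphi)^{[\gamma^*]}$.
\end{proof}

Recall that $\Omega_0=\omega$ and $\Omega_{k+1}=\omega^{\Omega_k}$.

\begin{theorem}\label{thm:tower}
The $\Gamma$-bounded semantics agrees with the standard semantics for all sentences on all pushdown systems of order $k$ if and only if $\Gamma\geq\Omega_k$.
\end{theorem}

\begin{proof}
We show by induction on $k$ that every plain closed term $\varphi$ over a store of order $k$ satisfies $\varphi^{[\gamma]}=\varphi$ for some $\gamma<\Omega_k$. For $k=0$ this is clear. Let $\St$ have order $k$, and let $\varphi$ be a term over $\St^+$. Take $\rho$ and $\tilde\varphi$ as in Proposition~\ref{prop:reduce}, and write $\tilde\varphi=\alpha(\theta)$ as in Lemma~\ref{lem:plain}. Reading $\theta$ as a term over $\St$, we find $\gamma<\Omega_k$ with $\theta^{[\gamma]}=\theta$. Then
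\[
\varphi\circ\rho=\alpha(\theta^{[\gamma]})\leq\tilde\varphi^{[\gamma^*]}=\varphi^{[\gamma^*]}\circ\rho .
\]
The last equality holds because the fixed points added in $\tilde\varphi$ converge at stage $\omega$. Since $\rho$ is onto and $\gamma^*<\Omega_{k+1}$, the induction is complete.

Now let $\Gamma\geq\Omega_k$, and let a sentence be true at some state in the standard semantics. Its translation in Lemma~\ref{lem:translate} is plain. So the sentence remains true when every $\mu$ is evaluated by its $\Gamma$-th approximant. Doing the same for $\nu$ can only enlarge truth sets, so it is true in the $\Gamma$-bounded semantics. The converse follows by applying this to the dual sentence, which expresses the negation in both semantics.

Finally let $\Gamma<\Omega_k$. Every ordinal below $\Omega_k$, with the relation $>$, is a graph on level $k$ of the pushdown hierarchy \cite{BC}. Thus $(\Gamma+1,>)$ is a generated submodel of the model of a system of order $k$ \cite{CW}. The sentence $\mu X\Box X$ is true at the point $\Gamma$ in the standard semantics, but its $\Gamma$-th approximant contains only the smaller points.
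\end{proof}

\begin{corollary}
For every ordinal $\Gamma>0$, model checking under the $\Gamma$-bounded semantics is decidable on pushdown systems of order $1$.
\end{corollary}

\begin{proof}
For $\Gamma<\omega^\omega$ this is Corollary~\ref{cor:main}. For $\Gamma\geq\omega^\omega=\Omega_1$ the semantics is the standard one, which is covered by the same corollary with all superscripts $\infty$.
\end{proof}

\section{Conclusion and future directions}

We have shown that the finitely bounded semantics can be evaluated throughout the pushdown hierarchy, and we have determined the clock value bound at which each order returns to the standard semantics. Both results come from the separation of past and future in a calculus where announcing a number and counting up to it are separate operations.

For $k\geq2$, the bounds $\omega^\omega\leq\Gamma<\Omega_k$ remain to be treated. The exponential estimate in Claim~2 is too coarse for them. It would also be interesting to know the complexity of \FBS\ on ordinary pushdown systems. Our construction loses several exponentials at each nested fixed point, whereas the standard problem is ExpTime-complete \cite{Wal}. Finally, Proposition~\ref{prop:reduce} relies on the fact that a finite automaton can find the result of $\pop$ by walking back along the sequence of operations. The proof therefore does not apply to collapsible pushdown systems.

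\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:games}]
For sets of vertices $X_1,\dots,X_r$, let $\mathrm{Pre}(X_1,\dots,X_r)$ be the set of vertices from which Eloise can ensure that either Abelard is stuck, or the next move has some level $\ell$ and ends in $X_\ell$. Apply the prefix to this expression, with level $\ell$ binding $X_\ell$. We show that Eloise wins from the resulting set and Abelard from its complement. This gives (1), since on $s$ vertices every iteration converges in $s$ steps. It also gives (2), since for a finite-state game $\mathrm{Pre}$ is a term of sort $\mathcal{P}(Q)$.

We use induction on the suffixes of the prefix. Fix values for the omitted variables and sets $X_\ell$ for the omitted levels. A move of an omitted level $\ell$ ends the play, and Eloise wins iff it ends in $X_\ell$. For the empty suffix the claim is the definition of $\mathrm{Pre}$, and the step for a quantifier is immediate.

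Suppose that the suffix starts with a level $\ell$ of the form $\mu^t$. Let $F(X)$ be Eloise's winning region for the shorter suffix when $X_\ell=X$. A play is a sequence of plays for the shorter suffix, separated by moves of level $\ell$. From a vertex that first appears in $F^{j+1}_\mu$, Eloise follows her strategy for $X_\ell=F^j_\mu$. Each move of level $\ell$ then lowers the stage. So if she starts in $F^t_\mu$, there are fewer than $t$ such moves, or finitely many if $t=\infty$, and she wins the last part of the play.

From outside $F^t_\mu$ with $t$ finite, Abelard follows his strategies for $X_\ell=F^{t-1}_\mu,\dots,F^0_\mu$ in turn. He wins one of the parts, or else clock $\ell$ expires. If $t=\infty$, he always follows his strategy for $X_\ell=F^\infty_\mu$. He wins one of the parts, or else level $\ell$ occurs infinitely often. The case of $\nu^t$ is dual.

For (3), the main states are the pairs $(\psi,x)$, where $\psi$ is an occurrence of a subterm and $x$ belongs to its sort. Eloise wins at once if $x=\bot$. Otherwise the rules are as follows.
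\begin{itemize}
\item At $f(\psi_1,\dots,\psi_m)$, Eloise chooses $x_1,\dots,x_m$ with $f(x_1,\dots,x_m)\geq x$, and Abelard chooses one of the states $(\psi_i,x_i)$.
\item A modality moves in the frame, and a free label is a test.
\item From a binder, the play goes to its body. From a bound label, it goes to the body of the binder of that label.
\end{itemize}
The prefix lists the binders of $\varphi$ in the order in which they are written, with an auxiliary $\nu^\infty$ before each of them and at the end. The move from a binder to its body has the auxiliary level preceding that binder. The move from a bound label has the level of its binder. All other moves are neutral.

Entering a binder thus resets its clock or executes its quantifier. While the play stays inside a subterm $\psi$, it does not affect the clocks and variables of the binders above $\psi$. Values chosen for quantifiers that are not above the current subterm are chosen again before they are used.

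Now stop the play from $(w,(\psi,x))$ at labels that are free in $\psi$, treating these as tests. By induction on $\psi$, Eloise wins if $\psi(w)\geq x$, and Abelard wins otherwise. The cases of maps, modalities and quantifiers are immediate, since a monotone sequence in a finite lattice attains its limit. For the same reason, the first stage at which a statement $X(w)\geq x$ changes its truth value is a successor. So the fixed point cases follow by the argument given above for a level.
\end{proof}

\end{document}
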